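# Vandermonde matrix type singularities and overestimation of the number of hidden units in Bayesian model selection

Claude

*Autonomous unpublished manuscript*

## Abstract

For a three layered tanh network with one input, the known log canonical thresholds imply that the marginal likelihood eventually selects the width $r$ of any fixed true network. We show that this protection against overfitting is not uniform. For $M$ outputs, put
$$\kappa_M=\frac{2(M+1)^2}{M(M+2)}.$$
There are true networks with $r$ hidden units, depending on the sample size, for which the selected width is at least $\kapp_Mr-O(r^{2/3})$ with probability tending to one. This holds for a class of priors containing all continuous, compactly supported densities that are positive at the origin. The constant is sharp for this class. With uniform input weights and multivariate Student output weights, the selected width is less than $\kappa_Mr+1$ with probability tending to one, uniformly on compact sets of interior true parameters. For one output the constant is $8/3$.

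## 1 Introduction

A standard way to choose the number of hidden units of a neural network is to maximize the marginal likelihood $Z_H$ over the width $H$. Integration over the parameters is expected to penalize unnecessary units, an effect known as the Bayesian Occam's razor [9].

In a singular model the size of this penalty is an algebraic invariant. For a fixed true distribution in the model, the normalized marginal likelihood of $n$ samples satisfies
$$-\log Z_H=\lambda\log n-(\theta-1)\log\log n+O_p(1),$$
where $\lambda$ is the log canonical threshold of the Kullback function and $\theta$ is its order [14]. Extending [2], Aoyagi [1, Theorem 4] computed $\lambda$ for tanh networks with one input and $M$ outputs by resolving Vandermonde matrix type singularities. If the true network has $r$ units, then $\lambda=r(M+1)/2$ for $H=r$, and $\lambda$ is strictly larger for $H>r$. Thus every excessive width is eventually rejected.

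We ask how far this conclusion can be made uniform in the true network. Underestimation cannot be excluded uniformly, because a unit can be too weak to detect (cf. [8]). Overestimation has no such explanation. In nested linear regressions with positive continuous priors, the Bayes factor of an excessive model is $O_p(n^{-1/2})$ uniformly over bounded true coefficients.

Theorem 3 shows that tanh networks behave differently. Under mild conditions on the priors, a true network with $r$ units can be assigned at least $2r-1$ units, at least $2r$ units if $M\ge3$, and at least $\kappa_Mr-O(r^{2/3})$ units for large $r$. All smaller widths then lose by a power of $n$. For the hierarchical prior of Definition 2 we prove the matching upper bound $\kappa_Mr+1$. For that prior and $M\ge\max(3,r-1)$, the largest width that can be selected is exactly $2r$.

The factor two has a simple source. A barely detectable unit in general position costs $(M/2)\log n$ in stochastic complexity. A unit in a suitable cluster of small input weights costs about half as much. The additional factor $\kappa_M/2$ comes from true units which are expensive to fit one by one, but which the cluster reproduces at no extra cost.

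The closest earlier work that we know is by Watanabe and Amari [16]. They study the generalization error of a fixed model when the true distribution is at Kullback distance of order $1/n$ from a singularity. The results on order selection in [4], [5] and the recent bounds for learning coefficients in [7], [15] concern a fixed true distribution. For mixtures, overestimation is known under misspecification [3] and under Dirichlet process priors [10]. Here the model is correctly specified and the selection is consistent at each fixed true network.

We use several known ideas. Scaling all input weights by a power of $n$ goes back to Watanabe [13]. Trees of nearby atoms were used for mixtures by Heinrich and Kahn [6], and Newton interpolation by Wu and Yang [17]. Fekete sets, balayage and the domination principle are classical [12]; we prove the discrete versions that we need.

Section 2 states two volume estimates, and Section 3 applies them to model selection. The estimates are proved in two Appendixes.

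## 2 Vandermonde matrix type singularities

Fix integers $M,r\ge1$ and $H_{\max}\ge3r$, and a number $R>0$. All widths are at most $H_{\max}$. Constants in $\lesssim$ and $\asymp$ depend only on fixed data, and never on $\epsilon$, $n$, $w$ or $w^*$. Constants in $O(r^{2/3})$ depend only on $M$. For small $\epsilon>0$ put $L=2\log(1/\epsilon)$. Also put
$$\mu=\frac12\Big(M+\frac1M\Big),\qquad \vartheta=\frac1{4(1+\mu)}=\frac M{2(M+1)^2},\qquad\text{so that}\quad \frac M2-\vartheta=\frac M{\kappa_M}.$$

**Definition 1** Let $W_H=(\mathbb R^M)^H\times[-R,R]^H$, where $W_0$ is a point of volume one. For $w=(a_i,b_i)_{i\le H}\in W_H$, call $t_i=b_i^2$ the *nodes* of $w$, and set
$$\alpha_i=a_ib_i,\qquad \nu_w=\sum_i\alpha_i\delta_{t_i},\qquad \pi_i=|b_i|\prod_{j\ne i}|t_i-t_j|,\qquad \|a\|=\max_i|a_i|.$$
For a measure $\nu$ on $[0,R^2]$, put $\|\nu\|=\max_{0\le l<N}|\int t^l\,d\nu|$, where $N=2H_{\max}$. For a finite set $Y$, let $\Delta(Y)$ be the product of its pairwise distances.

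**Remark 1** Suppose that $\nu$ has at most $N$ atoms. Division by the monic polynomial vanishing at them gives $|\int P\,d\nu|\lesssim\|\nu\|$ for polynomials $P$ of bounded degree and coefficients. In particular, $\|\nu_w-\nu_{w^*}\|$ is comparable to the function $\|AB\|$ of [1, Definition 3] for one input and odd exponents.

**Definition 2** Let $\Pi_H$ be a prior on $W_H$ with density $\psi_H$. We use the following conditions, imposed for all $H\ge1$ with a common $\eta>0$.

- **(P)** $\psi_H\lesssim(1+\|a\|)^{-MH-\eta}$ on $W_H$, and $\psi_H\gtrsim1$ near the origin.
- **(S)** $\psi_H\asymp(1+\|a\|)^{-MH-\eta}$ on $W_H$.

**Example 1** Continuous, compactly supported densities that are positive at the origin satisfy (P). So do uniform input weights with normal output weights. If these normal weights have a common inverse gamma variance, as in [11], their joint law is multivariate Student and (S) holds.

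**Lemma 1** *Let $\ell_j$ be the Lagrange basis for distinct points $s_j\in[0,R^2]$. For $t\in[0,R^2]$,*
$$\Big\|\delta_t-\sum_j\ell_j(t)\delta_{s_j}\Big\|\lesssim\prod_j|t-s_j|.$$
*In particular, suppose that $0<\pi_i=\min_j\pi_j$. There are numbers $|\zeta_j|\le1$, depending only on $b$, such that deleting unit $i$ and replacing each $a_j$ by $a_j+\zeta_ja_i$ changes $\nu_w$ by $O(|a_i|\pi_i)$.*

(Proof) The first assertion is the remainder formula for interpolation of powers of $t$. For the second, interpolate $\delta_{t_i}$ on the other nodes. Then $\zeta_j=b_i\ell_j(t_i)/b_j$ has modulus $\pi_i/\pi_j$. Q.E.D.

Put
$$c_K=\frac{MK}2+\frac{(2-M)K}{4K-2}.$$

**Theorem 1** *Assume (P), and consider one of the following cases.*

*(a) $r\ge2$ and $H_0=K=2r-1$.*

*(b) $M\ge3$ and $H_0=K=2r$.*

*(c) $r$ is large in terms of $M$, and $H_0\le K\le\kappa_Mr$ are suitable integers with $H_0=\kappa_Mr-O(r^{2/3})$.*

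*There is $\gamma>0$ with the following property. For every neighborhood of the origin in $W_r$ and all small $\epsilon$, that neighborhood contains a parameter $w^*$ with*
$$\Pi_K\big(\|\nu_w-\nu_{w^*}\|\le\epsilon\big)\ge\epsilon^{c_K+o(1)},\qquad \Pi_h\big(\|\nu_w-\nu_{w^*}\|\le\epsilon L\big)\le\epsilon^{c_K+\gamma}\quad(0\le h<H_0).$$

**Theorem 2** *Assume (S), and let $\mathcal T$ be a compact subset of the interior of $W_r$. Suppose that*
$$\gamma_H:=\Big(\frac M2-\vartheta\Big)H-Mr-\Big(\frac M2-1+\vartheta\Big)_+>0.$$
*Then, for some $C$ and uniformly in $w^*\in\mathcal T$,*
$$\Pi_H\Big(\|\nu_w-\nu_{w^*}\|\le\epsilon L,\ (1+\|a\|)\min_i\pi_i\ge\frac\epsilon L\Big)\le\epsilon^{\gamma_H-o(1)}\max_{h\le r}\Pi_h\big(\|\nu_w-\nu_{w^*}\|\le C\epsilon\big).$$

The proofs are in Sections 4 and 5. Since $\vartheta\le1/8$, we have $\gamma_H>0$ for $H\ge\kappa_Mr+1$. For $M\ge2$ we also have $\gamma_{2r+1}=1-2\vartheta(r+1)$, which is positive when $r\le M+1$.

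## 3 Learning theorem

Let $f_w(x)=\sum_{i\le H}a_i\tanh(b_ix)$. The inputs $x_1,\dots,x_n$ are independent and have a compactly supported density $q$ on $\mathbb R$. The outputs are $y_i=f_{w^*}(x_i)+\mathcal N_i$, where $w^*\in W_r$ and the noises $\mathcal N_i$ are independent standard normal vectors in $\mathbb R^M$. Up to a factor common to all widths, the marginal likelihood is
$$Z_H=\int e^{-\Lambda_n(w)}\,d\Pi_H(w),\qquad \Lambda_n(w)=\frac12\sum_{i=1}^n\big(|y_i-f_w(x_i)|^2-|\mathcal N_i|^2\big).$$
Let $\hat H$ maximize $Z_H$ over $0\le H\le H_{\max}$.

Fix a compact neighborhood $\mathcal T$ of the origin in the interior of $W_r$. The largest width that can be selected is
$$\bar H(M,r)=\max\Big\{H:\ \limsup_{n\to\infty}\ \sup_{w^*\in\mathcal T}P_{w^*}(\hat H\ge H)>0\Big\}.$$

**Theorem 3**

*(i) Assume (P), and let $H_0,K$ be as in Theorem 1. There are $c>0$ and true parameters $w_n^*\in\mathcal T$ such that, with probability tending to one,*
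$$Z_K\ge n^c\max_{h<H_0}Z_h,\qquad\text{and hence}\qquad\hat H\ge H_0.$$

*(ii) Assume (S). There is $c>0$ such that, with probability tending to one uniformly in $w^*\in\mathcal T$,*
$$Z_H\le n^{-c}\max_{h<H}Z_h\qquad\text{for every $H$ with }\gamma_H>0.$$

*Consequently, under (S),*
$$\kappa_Mr-O(r^{2/3})\le\bar H(M,r)<\kappa_Mr+1,$$
*and $\bar H(M,r)=2r$ whenever $M\ge\max(3,r-1)$.*

Write $\varphi(t,x)=\tanh(\sqrt t\,x)/\sqrt t$ and $g_\nu(x)=\int\varphi(t,x)\,d\nu(t)$, so that $f_w=g_{\nu_w}$.

**Lemma 2** *There are events, depending only on the inputs and noises and having probability tending to one, on which every $\mathbb R^M$-valued $\nu$ with at most $N$ atoms satisfies*
$$\sum_i|g_\nu(x_i)|^2\asymp n\|\nu\|^2,\qquad \Big|\sum_i\mathcal N_i\cdot g_\nu(x_i)\Big|\le(\log n)^{1/4}\sqrt n\,\|\nu\|.$$

(Proof) Let $t_1,\dots,t_N$ include the atoms. Newton's formula gives
$$g_\nu(x)=\sum_{l=1}^Nc_l\,\varphi[t_1,\dots,t_l;x],\qquad c_l=\int\prod_{j<l}(t-t_j)\,d\nu,$$
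where brackets denote divided differences in $t$. By triangularity, $\max_l|c_l|\asymp\|\nu\|$.

These $N$ divided differences are linearly independent in $L^2(q)$, even for repeated nodes. Indeed, a vanishing combination vanishes for all real $x$ by analyticity. Every odd Taylor coefficient of $\tanh$ is nonzero, so the same combination of divided differences annihilates all powers of $t$. It is therefore trivial.

The Gram matrices are thus uniformly positive definite on $[0,R^2]^N$. The uniform law of large numbers gives the first assertion.

For the second, put $\Xi(t)=n^{-1/2}\sum_i\mathcal N_i\varphi(t,x_i)$. Newton's formula gives $|\int\Xi\cdot d\nu|\lesssim\|\Xi\|_{C^{N-1}}\|\nu\|$. The first $N$ derivatives of $\Xi$ have bounded second moments, so $\|\Xi\|_{C^{N-1}}=O_p(1)$ by Sobolev's inequality. Q.E.D.

(Proof of Theorem 3) Take $\epsilon=n^{-1/2}$, so that $L=\log n$. Put $\rho=\|\nu_w-\nu_{w^*}\|/\epsilon$. On the events of Lemma 2,
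$$C^{-1}\rho^2-L^{1/4}\rho\le\Lambda_n(w)\le C\rho^2+L^{1/4}\rho.$$
Hence $e^{-\Lambda_n}\le\epsilon^{-o(1)}$ everywhere, and $e^{-\Lambda_n}\ge\epsilon^{o(1)}$ where $\rho$ is bounded. The region $\rho>L$ contributes less than any power of $\epsilon$. Part (i) now follows from Theorem 1.

For (ii), a ball of radius $\epsilon$ about $w^*$ gives $Z_r\ge\epsilon^{(M+1)r+o(1)}$, so the region $\rho>L$ is negligible. The region in Theorem 2 contributes at most $\epsilon^{\gamma_H-o(1)}\max_{h\le r}Z_h$.

It remains to treat the region where $\rho\le L$ and $(1+\|a\|)\pi_i<\epsilon/L$, with $\pi_i=\min_j\pi_j$. Delete unit $i$ by Lemma 1, obtaining $\tilde w\in W_{H-1}$. Since $\|\nu_w-\nu_{\tilde w}\|\lesssim\epsilon/L$, Lemma 2 gives $|\Lambda_n(w)-\Lambda_n(\tilde w)|\lesssim1$.

The substitution $w\mapsto(\tilde w,a_i,b_i)$ has Jacobian one. As $\|a\|\ge\max(|a_i|,\|\tilde a\|/2)$, condition (S) gives $\int\psi_H\,da_i\lesssim\psi_{H-1}(\tilde w)$. Finally, $\pi_i$ is the modulus of a monic polynomial of degree $2H-1$ in $b_i$. Thus $b_i$ lies in a set of length $O(\epsilon^{1/(2H-1)})$, and this region contributes $O(\epsilon^{1/(2H-1)})Z_{H-1}$. Q.E.D.

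**Example 2** For $M=1$, $r=2$ and $L=\log n$, the construction in Section 4, with $\xi=(1,1)$, gives the true function
$$\frac{L^{12}}{\sqrt n}\Big(\tanh\frac x{L^2}+\frac1{\sqrt2}\tanh\frac{\sqrt2\,x}{L^2}\Big).$$
With probability tending to one, $Z_3\ge n^{-9/10-o(1)}$, while $Z_0,Z_1,Z_2$ are smaller than $n^{-9/10}$ by a power of $n$.

**Remark 2** These statements are asymptotic, and we have not optimized the logarithmic factors. Part (ii) is proved only under (S), because deleting a unit can enlarge the other output weights. We do not know whether the same upper bound holds for compactly supported priors.

## 4 Appendix: Proof of Theorem 1

We first fix conventions for both Appendixes. For a quantity $x$ depending on $\epsilon$, write
$$v(x)=\lim\frac{\log|x|}{\log\epsilon}.$$
To prove a uniform bound $x\le\epsilon^{c-o(1)}$, it suffices to take any sequence $\epsilon\to0$, with any choice of the other parameters, and show that $v(x)\ge c$ along a subsequence. We pass to subsequences freely, so that the limits we use exist and all finite choices are constant. We have $v(xy)=v(x)+v(y)$, $v(x+y)\ge\min(v(x),v(y))$ and $v(L)=0$.

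Let $X\subset[0,R^2]$ be a finite set containing $0$, with $v_{xy}:=v(x-y)<\infty$ for $x\ne y$. For $u>0$, the relation $v_{xy}\ge u$ is an equivalence relation. Its classes are the *clusters at level $u$*, and $C_u(x)$ is the cluster of $x$. The classes of the relation $v_{xy}>0$ are called *groups*. For a function $g$ of clusters, put
$$I[g]=\int_0^\infty\sum_{C\text{ at level }u,\ |C|\ge2}g(C)\,du.$$
Let $I_1[g]$ be the part of this integral from clusters not containing $0$.

Let $F\ni0$ be a set of given points. Divide the space of input weights into *cells* by fixing the integer parts of the logarithms of all distances in $F\cup\{t_1,t_2,\dots\}$. The part where a distance involving some $t_l$ is below $\epsilon^{N'}$ has volume $O(\epsilon^{N'/2})$. We take $N'$ large and discard it. Only $L^{O(1)}$ cells remain, so it suffices to estimate the cell with the largest contribution.

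**Lemma 3** *Let $Y'$ be a subset of the variable nodes, and let $0\in F'\subset F$. Form the clusters of $F'\cup Y'$ at any point of a cell. Then*
$$v(\text{volume of the cell})\ge\sum_{l\in Y'}v(b_l)+I_1\big[\,|C\cap Y'|-\mathbf 1_{C\cap F'=\emptyset}\big].$$

(Proof) Order $Y'$, and let $D_l$ be the distance from $t_l$ to $F'$ and the earlier nodes. Successive integration, with $db=dt/(2|b|)$, bounds the volume by a constant times $\prod_lD_l/|b_l|$.

We have $v(D_l)\ge u$ unless $t_l$ is the first node of a cluster at level $u$ which misses $F'$. Integrate this count over $u$. The clusters containing $0$ contribute $\sum_lv(t_l)=2\sum_lv(b_l)$. Q.E.D.

**Lemma 4** *For almost every $\xi=(\xi_1,\dots,\xi_j)\in(\mathbb R^M)^j$, the following holds for all $D<K$. Let $P\ne0$ be a real-rooted polynomial of degree at most $D$, with $c$ distinct nonzero roots. If*
$$\sum_{i=1}^j\xi_i\,i^lP(i)=0\qquad(0\le l<K-D),$$
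*then $c\ge\min(j,M(K-D))$.*

(Proof) Fix the multiplicities of the roots, and fix which roots equal which of $1,\dots,j$. There are finitely many such types. Suppose that $P$ is nonzero at exactly $j'$ of these integers. The monic polynomials of this type form a family of dimension $c-j+j'$. Each imposes $M\min(K-D,j')$ independent linear conditions on $\xi$.

Outside a semialgebraic set of positive codimension, we therefore have $c-j+j'\ge M\min(K-D,j')$. This implies the assertion. Q.E.D.

(Proof of Theorem 1)

**Step 1: the true network.** Put $u_1=2/(2K-1)$ and $u_2=(1+K^{-1/3})u_1$. In cases (a) and (b), take $k=0$.

In case (c), take $K=\lfloor\kappa_Mr-C_Mr^{2/3}\rfloor$. Let $k$ be a multiple of $M$ within $M$ of $2\vartheta K$, and put $k_1=\lceil K^{2/3}\rceil$. Since $k/r\to2/(M+2)$, we have $k_1<k<r$ for large $r$.

In every case,
$$Mr+k-\frac{u_2k^2}{4\vartheta}>c_K.\tag{1}$$
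This is immediate in (a) and (b). In (c), the left side is $Mr+\vartheta K-O(K^{2/3})$, so (1) holds if $C_M$ is large.

The true network has $j=r-k$ *outer* units and $k$ *inner* units. With $\tau=L^{-4}$ and $\xi$ from Lemma 4, the outer units are defined by
$$\nu^{\rm out}=\epsilon\,\tau^{1/2-K}\sum_{i=1}^j\xi_i\,\delta_{i\tau}.$$
The inner units are chosen independently at random. Their weights $a_i$ are uniform in a small fixed ball about $0$. With $s_i$ uniform in $[2i,2i+1]$, put $b_i=\epsilon^{u_1/2}s_i$ for $i\le k_1$ and $b_i=\epsilon^{u_2/2}s_i$ for $k_1<i\le k$. We call these units *shallow* and *deep*, respectively. Write $\nu_{w^*}=\nu^{\rm out}+\nu^{\rm in}$.

Put $m=k+k/M$. Let $\mathcal J$ be the Jacobian determinant of the first $m$ moments of $\nu^{\rm in}$ with respect to $(a_i,s_i)_{i\le k}$. It is multilinear in $a_1,\dots,a_k$.

Assign $k/M$ units to each output coordinate. The corresponding coefficient of $\mathcal J$ is a product of $M$ weighted confluent Vandermonde determinants. Up to factors $\asymp1$, each is a product of powers of nodes and their differences, of total degree $m^2/2$. All these nodes and differences are $\gtrsim\epsilon^{u_2}$.

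By compactness of the unit sphere of multilinear forms, there is $c'>0$ such that
$$|\mathcal J|\ge c'\epsilon^{Mu_2m^2/2}\tag{2}$$
with probability at least $1/2$. Call such inner units *good*.

**Step 2: width $K$.** Put $\delta=(\epsilon L^{5K})^{u_1}$, and take $t_i\in[i\delta,(i+\frac12)\delta]$ for $i\le K$. These input weights have volume $\asymp\delta^{K/2}$. The output weights which match the first $K$ true moments to within $\epsilon$ have volume $\asymp(\epsilon^K\delta^{-K^2/2})^M$. By Lagrange interpolation, they satisfy
$$\|a\|\lesssim\max_{l<K}\ \delta^{-l-1/2}\big(\epsilon L^{4K}+\epsilon^{u_1(l+1/2)}\big)=o(1).$$
All moments of order at least $K$ of $\nu_w$, $\nu^{\rm in}$ and $\nu^{\rm out}$ are $o(\epsilon)$. Since $MK+u_1(K-MK^2)/2=c_K$, the first estimate of the theorem holds for every choice of inner units.

**Step 3: a constraint on smaller widths.** Fix $h<H_0$. For $A\ge1$, let $w$ be uniform on $W_h\cap\{\|a\|\le A\}$. Consider the event that the inner units are good and $\|\nu_w-\nu_{w^*}\|\le\epsilon L$, and let $p(A)$ be its probability. By (P),
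$$\mathbb E\big[\mathbf 1_{\rm good}\,\Pi_h(\|\nu_w-\nu_{w^*}\|\le\epsilon L)\big]\lesssim\sum_{A=1,2,4,\dots}A^{-\eta}p(A).$$
Terms with $A>\epsilon^{-N'}$ are negligible. It suffices to show that $E:=v(p(A))$ exceeds $c_K$ by a fixed amount whenever $\sigma:=-v(A)$ is finite. Summing over $h$ then yields one good choice that works for all $h<H_0$.

Give each node $x$ of $w$ the weight $\omega_x=A|b_x|$, and each inner node the weight $\omega_x=|b_x|$. Among subsets of these nodes, choose $Y$ to maximize $\Delta(Y)\prod_{x\in Y}(\omega_x/\epsilon)$. Removing or adding one node shows that
$$\omega_x\prod_{y\in Y\setminus\{x\}}|x-y|\quad\text{is at least $\epsilon$ for $x\in Y$, and at most $\epsilon$ for $x\notin Y$.}\tag{3}$$
Let $F$ consist of $0$ and the inner nodes. We may restrict the event to one cell and one choice of $Y$. All exponents below are computed at a point of this restricted event.

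Let $D=|Y|$, and let $Y'$ be the set of nodes of $w$ in $Y$. Let $c$ be the number of groups of $F\cup Y'$ not containing $0$. We claim that
$$c\ge\min(j,M(K-D)).\tag{4}$$

We may assume $D<K$. For $P=\prod_{y\in Y}(t-y)$, Remark 1 and (3) give $\int t^lP\,d\nu^{\rm out}=O(\epsilon L)$. Move all roots in each group to one point of that group, using $0$ for the group of $0$. The coefficients change by at most a positive power of $\epsilon$. The atoms of $\nu^{\rm out}$ have size $\epsilon L^{O(1)}$, so the estimate persists.

Now write $P(\tau x)=\tau^D\Theta\hat P(x)$, where $\Theta=\prod_z\max(1,z/\tau)\ge1$ and $z$ runs over the roots. For $l<K-D$,
$$\sum_i\xi_i\,i^l\hat P(i)=O(L\tau^{1/2})\to0.$$
The limit of $\hat P$ is nonzero and real-rooted, with at most $c$ distinct nonzero roots. Lemma 4 gives (4).

**Step 4: the case $c\ge j$.** Choose nodes $z_1,\dots,z_j$ from different groups not containing $0$, and put $P_0=\prod_i(t-z_i)$. Fix all parameters of $w$ except the output weights at these nodes. On our event, the first $m$ moments of $P_0\nu^{\rm in}$ are then prescribed to within $O(\epsilon L)$.

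By multilinearity, their Jacobian is $\mathcal J\prod_{i\le k}P_0(t_i)^{M+1}$, where $v(P_0(t_i))=0$. The map is polynomial of bounded degree, so Bézout's theorem bounds its number of regular preimages. The area formula and (2) bound the probability for the inner units by $\epsilon^{Mm-Mu_2m^2/2-o(1)}$.

Given the inner units, the first $j$ moments confine the $j$ remaining output weights to a set of volume at most $\epsilon^{Mj-o(1)}$. Thus $E\ge Mj+Mm-Mu_2m^2/2$. This is the left side of (1), so $E>c_K$.

From now on we assume $c\ge M(K-D)$.

**Step 5: a general bound.** Put $\sigma_x=\sigma$ for nodes of $w$ and $\sigma_x=0$ for inner nodes. Define
$$\phi_x=v(b_x)+\sum_{y\in Y\setminus\{x\}}v_{xy},\qquad J=I_1\big[\,|C\cap Y'|-\mathbf 1_{C\cap F=\emptyset}\big].$$
The integrand of $J$ is nonnegative. By (3), $\phi_x\le1+\sigma_x$ on $Y$, and $\phi_x\ge1$ at inner nodes outside $Y$.

Given the nodes, integration over the output weights indexed by $Y$ bounds the probability by a constant times $\big((\epsilon L)^D/(\Delta(Y)\prod_Y\omega_x)\big)^M$. Its exponent is
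$$\frac M2\Big(D+\sum_{x\in Y}\big(1-\phi_x+2\sigma_x-v(b_x)\big)\Big).$$
Since $1-\phi_x+\sigma_x\ge(1-\phi_x)_+$, Lemma 3 gives
$$E\ge\sum_{x\in Y'}v(b_x)+J+\frac M2\Big(D+\sum_{x\in Y}\big((1-\phi_x)_++\sigma_x-v(b_x)\big)\Big).\tag{5}$$
If $x_0$ maximizes $v(b_x)$ on $Y$, then $\sum_Yv(b_x)\le\phi_{x_0}\le1+\sigma_{x_0}$. Hence
$$E\ge\frac M2(D-1)+J+\frac M2\sum_{x\in Y}(1-\phi_x)_+.\tag{6}$$

Let $G$ be a group not containing $0$, and let $J_G$ be the part of $J$ from clusters inside $G$. For $x\in G$ we have $\phi_x=\int(|C_u(x)|-1)\,du\le J_G$. Therefore
$$J_G+\frac M2\sum_{x\in G}(1-\phi_x)_+\ge\min\Big(1,\frac{M|G|}2\Big).\tag{7}$$

**Step 6: cases (a) and (b).** Here $Y=Y'$ and $D<K$. For $M\ge3$, (6) and (7) give $E\ge\frac M2(D-1)+M(K-D)\ge MK/2>c_K$. For $M=2$, (5) and (7) give $E\ge D+c\ge K+1>c_K$.

Let $M=1$, so that $D+c\ge K=2r-1$. Let $y_0$ be the number of nodes of $Y$ in the group of $0$.

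Suppose that $y_0=0$. If all groups are singletons, then $D+c$ is even. Otherwise some group contributes $1$ in (7). Either way, (5) gives $E\ge r>c_K$.

Suppose that $y_0\ge1$. Choose $x$ among these $y_0$ nodes with $s=v(b_x)$ smallest. The clusters of $x$ at levels above $2s$ contribute $\phi_x-(2y_0-1)s\ge0$ to $J$. So (5) and (7) give
$$E\ge\frac K2+\frac{y_0s}2+\frac12\big(1-(2y_0-1)s\big)_+\ge\frac K2+\frac{y_0}{4y_0-2}>c_K,$$
because $y_0<K$.

**Step 7: case (c).** We must show that $Y$ is large and contains few inner nodes. The shallow units enforce both properties. Put
$$\Phi=\frac{u_1}2+\sum_{y\in Y}\min(u_1,v(y)).$$
For a shallow node $x$, let $J_x$ be the part of $J$ from its clusters at levels above $u_1$. These clusters contain no other point of $F$. Thus the parts $J_x$ and $J_G$ are all disjoint, and $\phi_x\le\Phi+J_x$.

If $x\notin Y$, then $J_x\ge1-\Phi$. If $x\in Y$, then $J_x+\frac12(1-\phi_x)_+\ge\frac12(1-\Phi)$. Together with (6) and (7), this gives
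$$E\ge\frac{MK}2-\frac M2+\frac{k_1}2(1-\Phi)_+.$$
If $1-\Phi\ge(M+2)/k_1$, then $E\ge MK/2+1>c_K$, as required.

Suppose instead that $1-\Phi<(M+2)/k_1$. Since $\Phi\le(D+\frac12)u_1$, we have $D\ge K-O(K^{1/3})$. If $Y$ contains $k'\ge1$ deep nodes and $x$ is one of them, then
$$1\ge\phi_x\ge\Phi-u_1+(k'-1)(u_2-u_1).$$
Hence $k'=O(K^{2/3})$, and $h\ge D-k_1-k'\ge K-O(K^{2/3})$. These constants depend only on $M$. Choosing $H_0=\lfloor K-C_M'K^{2/3}\rfloor$ with $C_M'$ large excludes this possibility.

Steps 4, 6 and 7 give finitely many lower bounds for $E$, all greater than $c_K$. Q.E.D.

## 5 Appendix: Proof of Theorem 2

Let $V$ be the volume of the set of $w\in W_H$ with
$$\|a\|\le1,\qquad \|\nu_w-\nu_{w^*}\|\le\epsilon L,\qquad \min_i\pi_i\ge\epsilon/L.\tag{8}$$
Let $V^\circ$ be the maximum, over $h\le r$, of the volume of $\{w\in W_h:\|a\|\le C,\ \|\nu_w-\nu_{w^*}\|\le C\epsilon\}$, where $C$ is a large constant. We shall prove
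$$v(V)-v(V^\circ)\ge\gamma_H\tag{9}$$
whenever $\|a^*\|$ is bounded and $|b_i^*|\le R_0<R$.

This implies the theorem. On the shell $A/2<1+\|a\|\le A$, divide $a$, $a^*$ and $\epsilon$ by $A$. By (S) and (9), this shell contributes at most $(\epsilon/A)^{\gamma_H-o(1)}$ times the maximum in Theorem 2. Then sum over $A=1,2,4,\dots$.

For the nodes of any one network, define
$$\phi_i=v(\pi_i)=v(b_i)+\sum_{j\ne i}v_{ij},\qquad \beta_i=1-v(\alpha_i)-\sum_{j\ne i}v_{ij}.$$
Bounded output weights give $\beta_i\le1-\phi_i$. Adjoin $0$ to the nodes. Two nodes form a *twin pair of length $g>0$* if they constitute a cluster on an interval of levels of length $g$. The two nodes of a twin pair have the same $\phi_i$.

**Lemma 5** *The true network can be replaced by one with $r'\le r$ units, changing its measure by $O(\epsilon)$, so that $\|a\|\lesssim1$, $|b_i|\le R_0$ and $\pi_i\gtrsim\epsilon$. Moreover, we can arrange that each twin pair, of length $g$, contains a node with $\beta_i\ge g$.*

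(Proof) Merge equal nodes and remove zero nodes. Then delete units by Lemma 1 until all $\pi_i\ge\epsilon$.

Treat the twin pairs one at a time. Let $t_1<t_2$ be such a pair, and let $d$ be the distance from $t_2$ to $0$ and the nodes outside the pair. Put
$$p=\prod_i(t-t_i),\qquad n_i=\alpha_ip'(t_i),\qquad D=\min(d/2,\ \epsilon d/|n_1|).$$
Thus $\beta_i=1-v(n_i)$. If $D\le t_2-t_1$, then already $\beta_1\ge g$.

Otherwise replace the node $t_1$ by $t_2-D$, and interpolate the old atom $\alpha_1\delta_{t_1}$ on the new nodes. By Lemma 1, the error is $O(|n_1|D)=O(\epsilon)$. The distance within the pair increases, and all other distances change by bounded factors.

The Lagrange formula shows that $n_1$ is unchanged. So either the pair disappears or $\beta_1$ equals its new length. The two Lagrange coefficients within the pair are bounded. For $i\ge3$, the weight $\alpha_i$ changes by $O(\epsilon/|p'(t_i)|)=O(|b_i|)$. Thus the output weights stay bounded.

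Finally, for $i\ge3$, $n_i$ is multiplied by a factor $\asymp1$ and changed by $O(\epsilon)$. Positive values of $\beta_i$ are therefore preserved. No new twin pair is created. Q.E.D.

We use this reduced true network from now on. Put $\omega(C)=\mathbf 1_{0\in C}$.

**Lemma 6** *There is a set $T$ of true nodes such that, with $k(C)=|C\cap T|$,*
$$v(V^\circ)\le Mr+\sum_{i\in T}\beta_i-\mu\,I\big[(k-1+\omega)_+^2\big].\tag{10}$$

(Proof) **Linearization.** Let $D_i$ be the distance from $t_i$ to $0$ and the other nodes. For $x_i\in\mathbb R^M$ and $y_i\in\mathbb R$ in a small fixed cube, put
$$S(z)=\sum_i\frac{\alpha_i}{z-t_i},\qquad E(z)=\sum_i\frac{D_iy_i}{z-t_i},\qquad G(z)=\sum_i\Big(\frac{b_ix_i}{z-t_i}+\frac{\alpha_iD_iy_i}{(z-t_i)^2}\Big),$$
and $\tilde S=S+G/(1-E)$. The double poles of $(1-E)S+G$ cancel, so
$$(1-E)\tilde S=\sum_i\frac{\eta_i}{z-t_i},\qquad \eta_i=\alpha_i+b_ix_i-\sum_{j\ne i}\frac{\alpha_iD_jy_j+\alpha_jD_iy_i}{t_i-t_j}.$$
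Since $D_i\le\min(t_i,|t_i-t_j|)$, we have $|b_j|D_i/|t_i-t_j|\le\sqrt2\,|b_i|$. Hence $|\eta_i|\lesssim|b_i|$.

By Rouché's theorem, the polynomial $(1-E)\prod_i(z-t_i)$ has exactly one root $\tilde t_i$ within a small multiple of $D_i$ of each $t_i$. These roots are real and lie in $(0,R^2)$. Thus $\tilde S=\sum_i\tilde\alpha_i/(z-\tilde t_i)$ defines a network $\tilde w$. Its residues satisfy
$$|\tilde\alpha_i|\lesssim|\eta_i|+\sum_{j\ne i}\frac{|\eta_j|D_i}{|t_i-t_j|}\lesssim|b_i|.$$

The coefficients of the denominator have Jacobian $\pm\Delta(t)$ with respect to $(D_iy_i)$, and $\pm\Delta(\tilde t)$ with respect to $\tilde t$. The same holds in each output coordinate for the numerator, with respect to $\eta$ and $\tilde\alpha$. Since $\Delta(t)\asymp\Delta(\tilde t)$, the map $(x,y)\mapsto\tilde w$ is injective with Jacobian $\asymp\prod_iD_i/|b_i|$.

Moments are Laurent coefficients at infinity. So the measure changes by $O(\epsilon)$ if the first $N$ Laurent coefficients of $G$ are at most $\epsilon$. These coefficients are linear in $(x,y)$, with a matrix $\mathcal G$. By the singular value decomposition, the admissible $(x,y)$ have volume comparable to the reciprocal of the largest minor of $\mathcal G/\epsilon$, counting the empty minor as $1$.

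**The minors.** Expand each $y_i$-column over the $M$ output coordinates. A minor becomes a bounded sum of products of $M$ determinants, whose entries are values and first derivatives of monomials at the nodes.

If derivatives occur only together with the corresponding values, such a determinant is a polynomial multiple of a confluent Vandermonde determinant. If a derivative occurs alone, Cauchy's estimate on a disc of radius $D_i/4$, together with $|\alpha_i|\lesssim|b_i|$, reduces the bound to that for the value.

Consequently, there are multiplicities $1+\chi_i^m\in\{0,1,2\}$ such that the sets $T_m=\{i:\chi_i^m=1\}$ are disjoint and
$$v(V^\circ)\le\sum_iv\Big(\frac{D_i}{b_i}\Big)+\sum_{m=1}^M\Big[\sum_i(1+\chi^m_i)-\sum_{i\notin O_m}v(b_i)-\sum_{i\in T_m}v(\alpha_iD_i)-\sum_{i<j}(1+\chi_i^m)(1+\chi_j^m)v_{ij}\Big],$$
where $O_m=\{i:\chi_i^m=-1\}$. Substituting the definitions of $\beta_i$ and $\phi_i$, we obtain
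$$v(V^\circ)\le Mr'+\sum_m\Big[\sum_{i\in T_m}\beta_i-\sum_{i\in O_m}(1-\phi_i)\Big]-I[\Psi],\tag{11}$$
$$\Psi(C)=\sum_m\sum_{\{i,j\}\subset C}(1+\chi_i^m\chi_j^m)+\frac{M+1}2\,n\omega-n'.$$
Here $n$ counts the nodes in $C$, and $n'$ counts those outside $\bigcup_mT_m$. Recall that $1-\phi_i\ge\max(0,\beta_i)$.

**The case $M\ge2$.** Take $T=\bigcup_mT_m\setminus\bigcup_mO_m$. The sum over $m$ in (11) is then at most $\sum_T\beta_i$.

A pair with one node outside $\bigcup_mT_m$ contributes at least $M-1\ge1$ to $\Psi$. A pair with two such nodes contributes at least $M\ge2$. These terms pay for $-n'$ when $n\ge2$, and the $\omega$-term does so when $n=1$. Hence
$$\Psi\ge M\binom k2+\sum_m\binom{|C\cap T\cap T_m|}2+\frac{M+1}2k\omega\ge\mu k^2-\frac{M+1}2k(1-\omega).$$
The middle expression is nonnegative. For $\omega=0$ and $k\ge2$, the last expression is at least $\mu(k-1)^2$. This proves (10).

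**The case $M=1$.** Let $k_0,s,o$ count the nodes of $C$ with $\chi_i=1,0,-1$, respectively. Then
$$\Psi=k_0(k_0-1)+k_0s+\binom s2+o(s+o-1)-s-o+n\omega.$$
For each twin pair with $s=2$, add to $T_1$ the node given by Lemma 5. Call the resulting set $T$, and write $k=k_0+p$.

On a twin pair, $\Psi\ge(k-1)_+^2$ unless $s=2$ or $o=1$. In these exceptional cases the deficit is $1$, so its integral is the length $g$. This is paid for by $\beta_i\ge g$ at the added node, or by $1-\phi_i\ge g$ at the node of $O_1$.

Every other cluster with at least two points has $s\ge2p$. If $\omega=1$, then $\Psi\ge k_0^2+2pk_0+p(2p-1)\ge k^2$. If $\omega=0$, then $n\ge3$, and there are three possibilities.

- If $k\le1$, then $\Psi\ge0$. For $k_0=0$, use $\Psi\ge\binom n2-n$. For $k_0=1$, use $s+o\ge2$.
- If $k\ge2$ and $p=0$, then $\Psi\ge k(k-1)-1\ge(k-1)^2$.
- If $k\ge2$ and $p\ge1$, then $\Psi\ge k_0(k_0-1)+2pk_0+2p^2-3p$. Thus $\Psi-(k-1)^2\ge k_0+p^2-p-1\ge0$.

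Since $\mu=1$, this proves (10). Q.E.D.

We now estimate $V$. Form cells using $0$ and the true nodes. The discarded part is negligible, because $V^\circ\gtrsim\epsilon^{(M+1)r}$. Choose the cell contributing most to $V$, and a network $w$ in it satisfying (8). Index the nodes of $w$ by $l$. They satisfy $\phi_l\le1$, and we put $\Sigma=\sum_l(1-\phi_l)\ge0$.

Let $X$ consist of $0$, $T$ and the nodes of $w$. From now on clusters refer to $X$, which does not change the integral in (10). Let $k$ and $h$ be the counting measures of $T$ and of the nodes of $w$. For signed measures on $X$, define the positive semidefinite form
$$\langle f,g\rangle=I[f(C)g(C)].$$

**Lemma 7** *There is a measure $z$ with $0\le z\le h/(1+2\mu)$ such that*
$$\sum_{i\in T}\beta_i\le\mu\langle k,k\rangle-\mu\langle k-z,k-z\rangle+\vartheta\langle h,h\rangle+\frac\Sigma3.\tag{12}$$

(Proof) If $T$ is empty, take $z=0$. Otherwise the $\beta_i$ with $i\in T$ are finite, by (10).

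Let $\nu$ be the difference of the measures of the two networks. Write $\int(t-x)^{-1}d\nu(x)=\epsilon\,\mathbf Q(t)/\prod_x(t-x)$, with the product over all nodes of both networks. The coefficients of $\mathbf Q$ are $O(L)$. Let $Q$ be a generic linear combination of its coordinates, so that $v(Q(t_i))=v(\mathbf Q(t_i))$ on $T$. Taking residues, and using $\|a\|\le1$, gives
$$\beta_i=\sum_lv_{il}-v(Q(t_i))\quad(i\in T),\qquad v(Q(t_l))\ge\sum_{i\in T}v_{il}-(1-\phi_l).\tag{13}$$

On $X$ we have $v(Q(x))=c_0+\sum_\zeta v(x-\zeta)$, where $\zeta$ runs over the complex roots with $|\zeta|\le R^2+1$. Here $c_0\ge0$, since the leading coefficient times the product of the other roots is $O(L)$.

Put $d_x=\max_{y\in X\setminus\{x\}}v_{xy}$. For each $\zeta$, let $x_\zeta\in X$ maximize $v(x-\zeta)$, and put $u_\zeta=\min(v(x_\zeta-\zeta),d_{x_\zeta})$. Call $x$ *marked* if $v(x-\zeta)>d_x$ for some $\zeta$. By the ultrametric inequality,
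$$\Gamma(x):=c_0+\sum_\zeta\min\big(u_\zeta,v(x-x_\zeta)\big)\le v(Q(x)),$$
with equality at unmarked points. Write $h=h_1+h_2$, where $h_2$ counts the marked nodes of $w$.

Choose $z$ to minimize $\langle k-z,k-z\rangle$ subject to $0\le z\le h_1/(1+2\mu)$. We may take $z_l=0$ where $d_l=0$. Put $e=k-z$. The first order conditions give
$$\langle e,h_1\rangle\le(1+2\mu)\langle e,z\rangle,\qquad \langle e,\delta_l\rangle\ge0\quad\text{if }z_l>0.\tag{14}$$

We claim that
$$U(x,u):=\int_0^ue(C_{u'}(x))\,du'\ge0\qquad(x\in X,\ 0\le u\le d_x).$$
Otherwise, choose a negative minimum with $u$ as small as possible. Then $e(C_u(x))<0$. Just above level $u$, this cluster has a part $C'$ with $e(C')<0$. If $|C'|\ge2$, then $U$ decreases further along $C'$, which is impossible. If $C'=\{l\}$, then $z_l>0$, $d_l=u$ and $\langle e,\delta_l\rangle=U(x,u)<0$, contrary to (14). This proves the claim.

Letting $u\downarrow0$ in each group shows also that $e(X)\ge0$. Each marked node $l$ has a root with $(x_\zeta,u_\zeta)=(l,d_l)$. Therefore
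$$\int\Gamma\,de=c_0\,e(X)+\sum_\zeta U(x_\zeta,u_\zeta)\ge\langle e,h_2\rangle.$$
The measure $z$ is carried by unmarked nodes, and $z_l\le1/3$. So (13) gives $\int\Gamma\,dz\ge\langle z,k\rangle-\Sigma/3$. Using (13) and (14) once more,
$$\begin{aligned}\sum_{i\in T}\beta_i-\frac\Sigma3&\le\langle k,h\rangle-\langle z,k\rangle-\langle e,h_2\rangle\\&\le\langle z,h\rangle-\langle z,z\rangle+2\mu\langle e,z\rangle\\&=\langle z,h\rangle-(1+\mu)\langle z,z\rangle+\mu\langle k,k\rangle-\mu\langle e,e\rangle.\end{aligned}$$
The first two terms in the last line sum to at most $\vartheta\langle h,h\rangle$. Q.E.D.

(Proof of Theorem 2) It remains to prove (9). Put $s=\sum_lv(b_l)$. The node with the largest $v(b_l)$ has $s\le\phi_l\le1$, so $0\le s\le1$. Also,
$$2\sum_{l<l'}v_{ll'}=H-\Sigma-s.$$

For fixed input weights, the output weights in (8) have volume $\lesssim\big((\epsilon L)^H/(\Delta(t)\prod_l|b_l|)\big)^M$. Lemma 3, with $F'=\{0\}\cup T$, gives
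$$v(V)\ge s+I_1[h-\mathbf 1_{k=0}]+\frac M2(H+\Sigma-s).$$
Moreover,
$$\langle h,h\rangle=2\sum_{l<l'}v_{ll'}+2s+I_1[h]\le H+s+I_1[h].$$

Combine these estimates with (10) and (12). Discard $(M/2-1/3)\Sigma$ and the nonnegative contribution of clusters containing $0$. This gives
$$v(V)-v(V^\circ)\ge\Big(\frac M2-\vartheta\Big)H-Mr-\Big(\frac M2-1+\vartheta\Big)s+I_1[\Omega],$$
where
$$\Omega=(1-\vartheta)h-\mathbf 1_{k=0}+\mu\big((k-z)^2-k^2+(k-1)_+^2\big).$$

If $k(C)=0$, then $h(C)\ge2$, and $\Omega\ge2(1-\vartheta)-1>0$. If $k(C)\ge1$, then $(k-z)^2\ge2(k-z)-1$, and
$$\Omega\ge(1-\vartheta)h-2\mu z\ge\Big(\frac1{1+2\mu}-\frac1{4(1+\mu)}\Big)h\ge0.$$
Since $0\le s\le1$, this proves (9). Q.E.D.

## References

[1] M. Aoyagi, Log canonical threshold of Vandermonde matrix type singularities and generalization error of a three layered neural network in Bayesian estimation, *Int. J. Pure Appl. Math.* 52 (2009).

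[2] M. Aoyagi and S. Watanabe, Resolution of singularities and the generalization error with Bayesian estimation for layered neural network, *IEICE Trans.* J88-D-II (2005).

[3] D. Cai, T. Campbell and T. Broderick, Finite mixture models do not reliably learn the number of components, *Proc. ICML* (2021).

[4] A. Chambaz and J. Rousseau, Bounds for Bayesian order identification with application to mixtures, *Ann. Statist.* 36 (2008).

[5] M. Drton and M. Plummer, A Bayesian information criterion for singular models, *J. R. Stat. Soc. B* 79 (2017).

[6] P. Heinrich and J. Kahn, Strong identifiability and optimal minimax rates for finite mixture estimation, *Ann. Statist.* 46 (2018).

[7] Y. Kurumadani, Upper bounds for local learning coefficients of three-layer neural networks, arXiv:2603.12785 (2026).

[8] H. Leeb and B. M. Pötscher, Model selection and inference: facts and fiction, *Econometric Theory* 21 (2005).

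[9] D. J. C. MacKay, Bayesian interpolation, *Neural Comput.* 4 (1992).

[10] J. W. Miller and M. T. Harrison, Inconsistency of Pitman–Yor process mixtures for the number of components, *J. Mach. Learn. Res.* 15 (2014).

[11] R. M. Neal, *Bayesian Learning for Neural Networks*, Springer (1996).

[12] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer (1997).

[13] S. Watanabe, Learning efficiency of redundant neural networks in Bayesian estimation, *IEEE Trans. Neural Netw.* 12 (2001).

[14] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press (2009).

[15] S. Watanabe, A statistical difference between single-layer learning and hierarchical learning in wide neural networks, arXiv:2607.23397 (2026).

[16] S. Watanabe and S. Amari, Learning coefficients of layered models when the true distribution mismatches the singularities, *Neural Comput.* 15 (2003).

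[17] Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, *Ann. Statist.* 48 (2020).
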